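# How a Single Triangle Inequality Bounds Model Discrepancy in Quantum Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem of Anonymous (2026) bounds the 2-Wasserstein distance between a noisy quantum neural network (QNN) and its counterpart retrained after data deletion. Its proof estimates the gap between two training runs sample by sample, and then converts that estimate into a root-mean-square one. We prove the full theorem without either stage. When the iterates are viewed as points of $L^2$, the central recursion takes one line: Pythagoras' theorem followed by one triangle inequality. The same line works when the uniform hypotheses hold only in mean square along the trajectories, and a planar example shows that it loses nothing. The technique is standard in the analysis of Langevin algorithms. Our contribution is the shorter proof and its consequences, not a new method.

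## 1 Introduction

Machine unlearning asks that a trained model behave as though some of its data had never been used (Cao & Yang, 2015). The natural reference is a model retrained without those data, so a basic quantity is the distance between the trained and retrained model distributions. In a QNN, this distance depends on hardware noise and on the randomness of finitely many measurements.

Anonymous (2026, Theorem 1) bounds the distance by a scalar recursion with three inputs: the change that deletion makes to one update, the Lipschitz constant of the retraining update, and the measurement variance. The recursion involves only root-mean-square quantities. Its proof, however, passes through a samplewise inequality, a conditional second moment, and a first moment. This leads to our question: *Can the theorem be proved entirely in the norm in which it is stated?*

We show that it can:

- **A shorter proof.** We obtain every conclusion of the theorem, with the same assumptions and constants, from one orthogonality relation and one triangle inequality. The complete proof is Appendix A.1.
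- **Weaker hypotheses.** The proof needs no uniform Lipschitz constant. In particular, a contraction ratio that the original paper reports as a diagnostic enters a rigorous bound.
- **No loss.** An explicit example makes every inequality in the recursion an equality at every step.

## 2 Related Works & Preliminaries

**Stability and Unlearning.** Splitting the difference of two gradient updates into a data perturbation and a propagated error is the basis of the stability analysis of Hardt et al. (2016). Mu & Klabjan (2025) couple training and retraining in this way to certify stochastic unlearning algorithms, and Benarroch et al. (2026) evaluate the deletion perturbation along the realized trajectory. We take the theorem, the coupling, and the splitting from Anonymous (2026), whose Appendix B.2 contains the only earlier proof of this theorem that we know.

**Mean-Square Analysis.** The closest argument is that of Dalalyan & Karagulyan (2019) for Langevin Monte Carlo with inaccurate gradients. They work in $L^2$, treat centered noise by orthogonality and bias by the triangle inequality, and reach a recursion of the form $x_{k+1}^2\le[(1-A)x_k+C]^2+B^2$ (see their Theorem 4 and Lemma 1). Similar coupled second-moment estimates appear in Paulin & Whalley (2026) and Xiong & Rao (2026). We borrow this way of arguing, but invoke no result from these papers.

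**Square-Integrable Random Vectors.** Write $|\cdot|$ for the Euclidean norm. The space $L^2$ of square-integrable random vectors has inner product $\mathbb E\langle U,V\rangle$ and norm $\|U\|=(\mathbb E|U|^2)^{1/2}$. As in any inner-product space, Pythagoras' theorem and the triangle inequality hold. If $G,N\in L^2$, $G$ is $\mathcal F$-measurable, and $\mathbb E[N\mid\mathcal F]=0$, then $G$ and $N$ are orthogonal, because

$$\mathbb E\langle G,N\rangle=\mathbb E\langle G,\mathbb E[N\mid\mathcal F]\rangle=0.$$

By definition, $W_2(P,Q)$ is the infimum of $\|U-V\|$ over all pairs with $U\sim P$ and $V\sim Q$.

## 3 Unlearning Discrepancy in Mean Square

Section 3.1 fixes the setting. Section 3.2 states the theorem and compares the two proofs. Sections 3.3 and 3.4 give complements that the proof does not depend on.

### 3.1 Noisy Training and Retraining

Let $D$ be the full dataset and $R$ the retained set. Fix a noise channel and a shot budget $M$, and suppress both in the notation. For $Z\in\{D,R\}$, let $\mathcal L_Z$ be the differentiable objective on $\mathbb R^p$ computed from exact expectations under that channel. Given deterministic step sizes $\eta_k\ge0$, put $T_{Z,k}(\theta)=\theta-\eta_k\nabla\mathcal L_Z(\theta)$. Training and retraining run on one probability space:

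$$X_{k+1}=T_{D,k}(X_k)-\eta_k\Xi_{D,k},\qquad Y_{k+1}=T_{R,k}(Y_k)-\eta_k\Xi_{R,k},\qquad 0\le k<K. \tag{1}$$

Here $\Xi_{Z,k}$ is the finite-shot gradient error, which is zero when $M=\infty$. Let $P_D$ and $P_R$ be the laws of $X_K$ and $Y_K$. The assumptions are those of the original theorem.

- **(A1) Trajectories.** We have $X_0=Y_0$. All iterates lie almost surely in a set $\mathcal P\subseteq\mathbb R^p$, and all iterates and errors belong to $L^2$.
- **(A2) Unbiased shots.** We have $\mathbb E[\Xi_{Z,k}\mid\mathcal F_k]=0$, where $\mathcal F_k$ is the joint history of both runs before the measurements of step $k$. In particular, $X_k$ and $Y_k$ are $\mathcal F_k$-measurable.
- **(A3) Mean updates.** There are finite $\beta_k,c_k\ge0$ such that, for all $\theta,\theta'\in\mathcal P$,

$$|T_{D,k}(\theta)-T_{R,k}(\theta)|\le\beta_k,\qquad |T_{R,k}(\theta)-T_{R,k}(\theta')|\le c_k|\theta-\theta'|. \tag{2}$$

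Finally, let $\Psi_0:\mathcal P\to\mathbb R^m$ be an $L_0$-Lipschitz prediction map, and write $(\Psi_0)_P$ for the pushforward of a law $P$.

### 3.2 The Geometric Bound

Define the separation of the two runs and the shot contribution by

$$u_k=\|X_k-Y_k\|,\qquad v_k=\eta_k^2\,\|\Xi_{D,k}-\Xi_{R,k}\|^2, \tag{3}$$

and define the envelope by

$$a_0=0,\qquad a_{k+1}=\sqrt{(c_ka_k+\beta_k)^2+v_k}. \tag{4}$$

**Theorem 1** (Anonymous, 2026, Theorem 1)**.** *Assume (A1)–(A3). Then $u_0=0$ and*

$$u_{k+1}^2\le(c_ku_k+\beta_k)^2+v_k,\qquad 0\le k<K. \tag{5}$$

*Moreover, $u_k\le a_k$ for $0\le k\le K$, and*

$$W_2(P_D,P_R)\le a_K,\qquad W_2\big((\Psi_0)_{P_D},(\Psi_0)_{P_R}\big)\le L_0a_K. \tag{6}$$

*If $M=\infty$, then, with empty products equal to one,*

$$a_K=\sum_{s=0}^{K-1}\beta_s\prod_{j=s+1}^{K-1}c_j. \tag{7}$$

The proof is in Appendix A.1. It reads Eq. 5 as a statement about a right triangle in $L^2$. The hypotenuse is the new separation. One leg is the shot error, of length $\sqrt{v_k}$. The other is the difference of the mean updates, of length at most $c_ku_k+\beta_k$.

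Table 1: The two derivations of Eq. 5.

| Task | Anonymous (2026), Appendix B.2 | Appendix A.1 |
|---|---|---|
| Separate the shot error | Conditional second-moment identity, then expectation | Pythagoras in $L^2$ |
| Separate deletion from propagation | Triangle inequality in $\mathbb R^p$, for each sample | Triangle inequality in $L^2$ |
| Convert to root mean square | Square the samplewise bound, integrate, expand, apply $\mathbb E\lvert X_k-Y_k\rvert\le u_k$, and refactor | Not needed |

The last row of Table 1 has not been moved into a stronger tool. The triangle inequality has the same proof in $L^2$ as in $\mathbb R^p$, namely one application of Cauchy–Schwarz in the space at hand. The original proof uses Cauchy–Schwarz once in $\mathbb R^p$ and again to compare the first and second moments. Ours uses it once in total. The passage from Eq. 5 to the other conclusions is routine and is the same in both proofs.

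### 3.3 Bounds without Uniform Constants

Since the proof forms no samplewise recursion, it needs no samplewise hypothesis on the updates.

**Corollary 1** (Mean-square hypotheses suffice)**.** *Theorem 1 remains true if Eq. 2 is replaced by*

$$\|T_{D,k}(X_k)-T_{R,k}(X_k)\|\le\beta_k,\qquad \|T_{R,k}(X_k)-T_{R,k}(Y_k)\|\le c_ku_k. \tag{8}$$

*In particular, take $n$ pairs of trajectories $(x_{i,k},y_{i,k})$ with $M=\infty$ and $x_{i,0}=y_{i,0}$. Define $\widehat\beta_k,\widehat c_k\ge0$ by*

$$\widehat\beta_k^{\,2}=\frac1n\sum_i|T_{D,k}(x_{i,k})-T_{R,k}(x_{i,k})|^2,\qquad \widehat c_k^{\,2}=\frac{\sum_i|T_{R,k}(x_{i,k})-T_{R,k}(y_{i,k})|^2}{\sum_i|x_{i,k}-y_{i,k}|^2},$$

*with $0/0=0$. Then the empirical endpoint distributions satisfy*

$$W_2(\widehat P_D,\widehat P_R)\le\sum_{s=0}^{K-1}\widehat\beta_s\prod_{j=s+1}^{K-1}\widehat c_j. \tag{9}$$

The ratio $\widehat c_k$ is the one measured by Anonymous (2026, Eq. 84), who note that it does not establish their uniform Lipschitz condition. Corollary 1 shows that it is nevertheless a valid propagation factor for the empirical distance. Appendix A.2 gives the proof.

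### 3.4 Attainment of the Envelope

**Proposition 1** (Equality at every step)**.** *Let $c\ge0$, $\beta>0$, and $v\ge0$. There are smooth objectives on $\mathbb R^2$ and errors satisfying (A1)–(A3), with $(c_k,\beta_k,v_k)=(c,\beta,v)$ for all $k$, such that $W_2(P_D,P_R)=u_K=a_K$ for every $K$.*

Thus, for these constants, a longer argument from (A1)–(A3) alone could not give a smaller bound. The construction, in Appendix A.3, lets deletion push radially and noise push tangentially.

## 4 Conclusion

The Wasserstein bound between noisy training and retraining follows from one orthogonality relation and one triangle inequality in $L^2$. Working in that space removes the samplewise estimate and the comparison of moments, and with them the need for uniform constants.

**Limitations.** The original proof is already short, so the saving is modest. We simplify that proof, but we do not claim an argument simpler than the standard $L^2$ technique of Dalalyan & Karagulyan (2019), of which ours is an instance. Eq. 9 concerns the sampled ensembles and not the population laws. The objectives in Proposition 1 are not claimed to arise from a quantum circuit.

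## A Proofs of the Main Results

### A.1 The Geometric Bound

*Proof of Theorem 1.* Fix $k$, write $T_Z=T_{Z,k}$, and put $N=\eta_k(\Xi_{D,k}-\Xi_{R,k})$. By Eq. 1,

$$X_{k+1}-Y_{k+1}=(T_DX_k-T_RY_k)-N.$$

The term in parentheses is $\mathcal F_k$-measurable, and it lies in $L^2$ because $X_{k+1}-Y_{k+1}$ and $N$ do. By (A2), it is orthogonal to $N$. Pythagoras' theorem, the triangle inequality, and (A3) give, in that order,

$$u_{k+1}^2-v_k=\|T_DX_k-T_RY_k\|^2\le\big(\|T_DX_k-T_RX_k\|+\|T_RX_k-T_RY_k\|\big)^2\le(\beta_k+c_ku_k)^2. \tag{10}$$

This is Eq. 5. Its right side is nondecreasing in $u_k\ge0$, and $u_0=0=a_0$, so $u_k\le a_k$ by induction.

The pair $(X_K,Y_K)$ couples $P_D$ and $P_R$ at $L^2$ distance $u_K\le a_K$. Its image under $\Psi_0$ couples the pushforwards at distance at most $L_0a_K$. This is Eq. 6.

If $M=\infty$, then $v_k=0$, so $a_{k+1}=c_ka_k+\beta_k$. Iterating from $a_0=0$ gives Eq. 7. □

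### A.2 Mean-Square Hypotheses

*Proof of Corollary 1.* Eq. 2 was used only in the last inequality of Eq. 10, which also follows from Eq. 8.

For the empirical statement, draw $I$ uniformly from $\{1,\dots,n\}$ and set $(X_k,Y_k)=(x_{I,k},y_{I,k})$. These variables satisfy Eq. 1 with zero errors, and their endpoint laws are $\widehat P_D$ and $\widehat P_R$. Eq. 8 holds with equality for $\widehat\beta_k$ and $\widehat c_k$. This includes the case where the denominator of $\widehat c_k^{\,2}$ vanishes, since the numerator then vanishes too. The first bound in Eq. 6 and Eq. 7 now give Eq. 9. □

### A.3 A Planar Equality Case

*Proof of Proposition 1.* Let $\mathcal P=\{0\}\cup\{\theta\in\mathbb R^2:|\theta|\ge\beta\}$. Using a smooth cutoff, choose a smooth function $h$ equal to the first coordinate $\theta_1$ for $|\theta|\le\beta/4$ and to $|\theta|$ for $|\theta|\ge\beta/2$. On $\mathcal P$, its gradient $e=\nabla h$ satisfies $|e(\theta)|=1$ and $\theta=|\theta|e(\theta)$.

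Take $\eta_k=1$, $\mathcal L_R(\theta)=(1-c)|\theta|^2/2$, and $\mathcal L_D=\mathcal L_R-\beta h$. On $\mathcal P$,

$$T_R(\theta)=c\theta,\qquad T_D(\theta)=c\theta+\beta e(\theta)=(c|\theta|+\beta)\,e(\theta),$$

so (A3) holds with constants $\beta$ and $c$.

Let $J$ be rotation by a right angle, and let $s_0,s_1,\dots$ be independent fair signs. Set $X_0=Y_0=0$, $\Xi_{R,k}=0$, and $\Xi_{D,k}=\sqrt v\,s_kJe(X_k)$. Then (A2) holds and $Y_k=0$ for all $k$. Whenever $X_k\in\mathcal P$, the vectors $e(X_k)$ and $Je(X_k)$ are orthonormal, so

$$|X_{k+1}|^2=(c|X_k|+\beta)^2+v\ge\beta^2.$$

By induction, $X_k\in\mathcal P$ and $|X_k|=a_k$ for every $k$. Hence (A1) holds and $v_k=v$. Since $P_R$ is the point mass at $0$, there is only one coupling, and $W_2(P_D,P_R)=u_K=a_K$. □
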